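\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tE}{\tilde{\mathcal{E}}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\us}{u^\star}

\title{Barron Approximation of Nonlinear Variational PDEs:\\ A Proof by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the Barron norm explain why small neural networks can approximate the solutions of some high dimensional PDEs. Marwah, Lipton, Lu and Risteski gave such a bound for nonlinear elliptic variational equations whose Lagrangian is close to a surrogate that acts boundedly on Barron functions. We give a short proof of their bound, with the same number of steps, bandwidth, Barron norm and error. It follows one sequence of trigonometric polynomials and uses two elementary estimates for a single step. It also shows that the error due to the surrogate stays bounded, where the original estimate grows exponentially with the number of steps. The growth hypothesis of the original theorem cannot be met as printed, so we work under a weaker one that can. We make explicit a boundary convention and a normalization of the energy, and show by examples that the conclusion can fail without them.
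\end{abstract}

\section{Introduction}

Neural networks are a common ansatz for PDEs in many variables, where a grid would be too large to store. The approach can only succeed if some small network lies close to the solution. By a theorem of \citet{barron1993}, it is enough to find a nearby function whose Fourier coefficients have a small weighted $\ell^1$ norm, now called the Barron norm.

\citet{mllr}, referred to below as MLLR, bound this norm for nonlinear Euler--Lagrange equations on the cube. Their argument follows two sequences. The first is preconditioned gradient descent for the true Lagrangian $L$, and it converges because the energy decreases. The second is the same descent for a surrogate $\tL$, and its Barron norms are controlled through its bandwidth. A further analysis bounds the drift between the two. Altogether this takes seven lemmas (their Lemmas 4--9 and 11). We ask:

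\emph{Can the surrogate sequence be compared with the solution directly?}

It can. We subtract the weak equation of the solution from the equation of one surrogate step, and test with the new error. The resulting inequality gives convergence and controls the surrogate error at once. A bound on the symbol of the preconditioner then controls the Barron norm, with no reference to the bandwidth.

The printed statement needs some care. Read word for word, it is true because no Lagrangian satisfies its hypothesis (Lemma~\ref{lem:printed}). Our proof makes no use of this fact. It establishes the same conclusion for a nonempty class of equations, and Remark~1 accounts for the differences in the hypotheses.

\section{Overview of Results}

Throughout, $\Omega=[0,1]^d$, and integrals are over $\Omega$ unless indicated otherwise.

\begin{definition}[Energy functional]\label{def:energy}
Let $f\in L^2(\Omega)$, and let $L(x,y,z)$ be a function on $\Omega\times\R\times\R^d$, smooth in $(y,z)$, with
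\begin{equation}\label{eq:hess}
\operatorname{diag}(0,\lambda I_d)\preceq \nabla^2_{(y,z)}L\preceq \Lambda I_{d+1}
\end{equation}
for constants $0<\lambda\le\Lambda$. The energy of $u\in H_0^1(\Omega)$ is $\cE(u)=\int \big(L(x,u,\nabla u)-fu\big)$.
\end{definition}

Write $Ju=(u,\nabla u)$ and $F[u]=\nabla_{(y,z)}L(x,Ju)$. As in MLLR, the function to be approximated is the unique minimizer $\us$ of $\cE$. It is the weak solution of $-\operatorname{div}\nabla_zL(x,Ju)+\partial_yL(x,Ju)=f$ with zero boundary values:
\begin{equation}\label{eq:weak}
\int F[\us]\cdot J\varphi=\int f\varphi\qquad\text{for all }\varphi\in H_0^1(\Omega).
\end{equation}

\begin{theorem}[Informal]\label{thm:informal}
Suppose that $\nabla_{(y,z)}L$ is approximated, to accuracy $\epsilon_L|y|$, by a map that respects the boundary condition and sends functions of Barron norm $b\ge1$ to functions whose Fourier coefficients have $\ell^1$ norm at most $Bb^p$. Then $\us$ is within $\epsilon+O(\epsilon_L)$ in $H^1$ of a function of Barron norm at most
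\[
\big(O(1+dB)\big)^{1+p+\dots+p^{t-1}},\qquad t=O(\log(1/\epsilon)).
\]
\end{theorem}

The implied constants depend only on $\lambda$, $\Lambda$, $\|\us\|_{H^1}$ and the Barron norm of $f$. Section~\ref{sec:main} gives the formal statement.

\section{Related Work}

The idea of bounding the complexity of a solution by unrolling a descent method in function space comes from \citet{mlr2021} and, for Barron norms, \citet{cll2021}. Both treat linear equations. The nonlinear theorem, the surrogate $\tL$ and the iteration we start from are due to MLLR. We know of no other proof of their theorem.

The closest later work is \citet{chenhuang}. For linear equations on the cube, they prove that Sobolev gradient descent contracts in $H^1$, and they bound its Barron norms without band limits. They treat the Dirichlet condition by sine expansions, and our second convention in Section~\ref{sec:barron} follows theirs. Their result involves neither a nonlinearity nor a surrogate.

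Our tools are classical. The contraction property of a preconditioned step for a strongly monotone operator goes back to \citet{zarantonello}. See \citet{congreve} for quasilinear PDEs and \citet{neri} for neural solvers. Proving it with an averaged Hessian is a textbook argument for gradient descent \citep{polyak}. That $(I-\Delta)^{-1}$ gains derivatives in Barron spaces underlies the regularity results of \citet{llw2021}, \citet{cllz} and \citet{chyz}. Our contribution is to apply these tools to the surrogate iteration alone, where the hypothesis $\epsilon_L<\lambda$ lets the contraction absorb the perturbation.

\section{Notation and Definitions}

We use the norms $\|v\|_{H_0^1}=\|\nabla v\|_{L^2}$ and $\|v\|_{H^1}=\|Jv\|_{L^2}\ge\|v\|_{H_0^1}$. The Dirichlet eigenfunctions of $-\Delta$ on $\Omega$ are $\phi_n=\prod_j\sin(\pi n_jx_j)$, with integers $n_j\ge1$. The least eigenvalue is $\pi^2d$, so the Poincar\'e inequality reads\footnote{Lemma 3 of MLLR lists the square of this constant.}
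\begin{equation}\label{eq:poincare}
\|v\|_{L^2}\le C_p\|v\|_{H_0^1}\quad\text{for } v\in H_0^1(\Omega),\qquad C_p=\frac1{\pi\sqrt d}<\frac13 .
\end{equation}

\subsection{Barron Norms}\label{sec:barron}

\begin{definition}
For a real function $g(x)=\sum_{\omega\in\frac12\Z^d}\hat g(\omega)e^{2\pi i\omega\cdot x}$, set
\[
\|g\|_{\cA}=\sum_\omega|\hat g(\omega)|,\qquad \|g\|_{\cB}=\sum_\omega(1+\|\omega\|_2)|\hat g(\omega)| .
\]
The second is the Barron norm, and $\Gamma$ is the class on which it is finite. For a bandwidth $W\ge1$, let $g_W$ be the part of the series with $\|\omega\|_\infty<W$, and let $\Gamma_W=\{g:g=g_W\}$.
\end{definition}

Elements of $\Gamma_W$ are trigonometric polynomials, so their values on $\Omega$ determine their coefficients. The only infinite series we need is that of $f$. We take $f\in\Gamma$, since the bound of MLLR is otherwise infinite. The preconditioner $G=(I-\Delta)^{-1}$ is the operator that divides $\hat g(\omega)$ by $1+4\pi^2\|\omega\|_2^2$.

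MLLR diagonalize this operator in two bases: periodic exponentials for the Barron estimates, and Dirichlet eigenfunctions for convergence. Allowing half-integer frequencies lets one proof cover both conventions.
\begin{itemize}
\item \emph{Periodic convention.} All frequencies are integers. Then $\|\cdot\|_\cB$ and $\Gamma_W$ are those of MLLR, with their index set read as $\Z^d$, as real functions require.
\item \emph{Dirichlet convention.} Scalar functions are expanded in the $\phi_n$. The $j$th component of a vector field is expanded in the same products with $\cos(\pi n_jx_j)$, $n_j\ge0$, as the $j$th factor.
\end{itemize}

\section{Main Result}\label{sec:main}

Fix a linear space $\cS$ of trigonometric polynomials that vanish on $\partial\Omega$. Given a surrogate $\tL(x,y,z)$, write
\[
\tF[g]=\nabla_{(y,z)}\tL(x,Jg)=(h_0,h_1,\dots,h_d),\qquad D\tE(g)=h_0-\sum_{j=1}^d\partial_jh_j .
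\]

\begin{assumption}\label{ass}
There are constants $\epsilon_L\in[0,\lambda)$, $B\ge0$ and $p,k\ge1$ such that, for all $W\ge1$ and $g\in\cS\cap\Gamma_W$:
\begin{enumerate}
\item At each point $(x,Jg(x))$, both $|\partial_yL-\partial_y\tL|$ and $\|\nabla_zL-\nabla_z\tL\|_2$ are at most $\epsilon_L|g(x)|$.
\item For $0\le j\le d$, we have $h_j\in\Gamma_{kW}$ and $\|h_j\|_{\cA}\le B\max\{1,\|g\|_{\cB}\}^p$.
\item The functions $G\,D\tE(g)$ and $Gf_W$ belong to $\cS$.
\end{enumerate}
\end{assumption}

In the Dirichlet convention, take $\cS=\operatorname{span}\{\phi_n\}$. Part 3 is then automatic, because $D\tE(g)$ and $f_W$ are finite combinations of eigenfunctions $\phi_n$ of $G$. In the periodic convention, Part 3 expresses that the Fourier multiplier $G$ also solves the Dirichlet problem for the data it is applied to. The proof of MLLR uses this identification without stating it.

\begin{theorem}[Main Result; Theorem 4 of MLLR]\label{thm:main}
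Let Assumption~\ref{ass} hold, and let $u_0\in H_0^1(\Omega)\cap\Gamma_{W_0}$ with $u_0\ne\us$. Put
\[
\eta=\frac{\lambda^4}{4(1+C_p)^7\Lambda^4},\qquad
\rho=\frac{\lambda^6}{(1+C_p)^{10}\Lambda^5},\qquad
R=\|\us\|_{H_0^1}+\frac{\cE(u_0)}{\lambda},
\]
and let the energy be normalized so that $6\eta\lambda\le1$ and $R>0$. For every sufficiently small $\epsilon>0$, with
\[
T=\left\lceil\log\left(\frac2\epsilon\,\frac{\cE(u_0)-\cE(\us)}{\lambda}\right)\Big/\log\frac1{1-\rho}\right\rceil,
\]
there is $u_T\in\cS\cap\Gamma_{(2\pi k)^TW_0}\subset H_0^1(\Omega)$ such that
\begin{equation}\label{eq:mainnorm}
\|u_T\|_{\cB}\le\Big(\big(1+2\pi\eta kW_0(2\pi kd+1)B\big)\big(1+\eta\|f\|_{\cB}\big)\Big)^{pT+\frac{p^T-1}{p-1}}\max\big\{1,\|u_0\|_{\cB}^{p^T}\big\}
\end{equation}
and $\|u_T-\us\|_{H_0^1}\le\epsilon+\tilde\epsilon$, where
\begin{equation}\label{eq:mainerr}
\tilde\epsilon:=\frac{\sqrt2\,\epsilon_L}{\lambda}\|\us\|_{H_0^1}
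\ \le\ \frac{\epsilon_LR}{\epsilon_L+\Lambda}\Big(\big(1+\eta(1+C_p)^2(\epsilon_L+\Lambda)\big)^T-1\Big).
\end{equation}
For $p=1$, the fraction $\frac{p^T-1}{p-1}$ means $T$.
\end{theorem}

\emph{Remark 1:} The conclusion is that of MLLR, whose bound on $\tilde\epsilon$ is the right side of \eqref{eq:mainerr}. The hypotheses differ from the printed ones in three respects, each justified in Appendix~\ref{app:printed}.
\begin{itemize}
\item \emph{Growth.} MLLR require $\|h_j\|_\cB\le B\|g\|_\cB^p$ for all $g\in H_0^1(\Omega)$. This implies our bound with the same $B$ and $p$, but it can never hold. They also allow $p<1$ and $k<1$, which ellipticity excludes.
\item \emph{Boundary.} Part 3 adds nothing in the Dirichlet convention. In the periodic convention, the conclusion is false without it, already for the Poisson equation with constant $f$.
\item \emph{Normalization.} Multiplying $L,\tL,f$ by a positive constant, or adding a constant to $L$, changes $\rho$ or $R$ but not $\us$. In this way one can always arrange $\lambda\le2/3$ and $\cE(\us)\ge0$, which give our two conditions. Under the weaker normalization $\lambda\le1/C_p$ of MLLR, the conclusion can fail.
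\end{itemize}

\emph{Remark 2:} The words ``sufficiently small'' serve only to match the constants of MLLR. The estimates \eqref{eq:error} and \eqref{eq:norm} below hold at every step. Apply them with $v_0=0$ and $\tau=1/\Lambda$, and let $M=\|\us\|_{H^1}+2\|f\|_\cB/\Lambda$. For any $\epsilon<M$ they give error $\epsilon+\tilde\epsilon$ with Barron norm at most
\[
\Big(1+\frac{(d+1)B+\|f\|_\cB}{\Lambda}\Big)^{1+p+\dots+p^{t-1}},\qquad t=\Big\lceil\frac{3\Lambda}{\lambda}\log\frac M\epsilon\Big\rceil .
\]
This is Theorem~\ref{thm:informal}, and it needs no normalization.

\emph{Remark 3:} Nonlinear equations satisfy Assumption~\ref{ass}. Let $0\le\gamma<\lambda$, and let $a,c\in\Gamma_V$ be even in each variable, with $\lambda\le a\le\Lambda$ and $0\le c\le\Lambda-\gamma$. Take $f\in\Gamma$ odd in each variable, and
\[
\tL=\tfrac12a(x)\|z\|_2^2+\tfrac12c(x)y^2,\qquad L=\tL+\gamma\log\cosh y .
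\]
The assumption holds with $\cS=\operatorname{span}\{\phi_n\}$, $\epsilon_L=\gamma$, $p=1$, $k=1+V$ and $B=\max\{2\pi\|a\|_\cA,\|c\|_\cA\}$. If $a,c,f$ have integer frequencies, the $1$-periodic part of $\cS$ gives an example in the periodic convention.

\section{Proof of Main Result}

Fix a step size $0<\tau\le1/\Lambda$ and a starting point $v_0\in\cS\cap\Gamma_{W_0}$. With $W_t=(2\pi k)^tW_0$, define
\begin{equation}\label{eq:iter}
v_{t+1}=v_t-\tau\,G\big(D\tE(v_t)-f_{W_{t+1}}\big).
\end{equation}
Neither differentiation nor $G$ creates new frequencies. Hence Parts 2 and 3 of Assumption~\ref{ass} give $v_t\in\cS\cap\Gamma_{W_t}$ for all $t$. We bound the error of $v_t$, then its Barron norm, and finally choose $\tau$.

\subsection{Convergence Rate of the Sequence}\label{sec:conv}

Let $\mu=(1-2C_p)\lambda$, so that $\lambda/3<\mu<\lambda$.

\begin{lemma}[Error after one step]\label{lem:error}
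The errors $e_t=v_t-\us$ satisfy
\[
\|e_{t+1}\|_{H^1}\le(1-\tau\mu)\|e_t\|_{H^1}+\tau\mu\,\tilde\epsilon+\tau\|f\|_\cB/W_{t+1}.
\]
\end{lemma}

The proof, in Appendix~\ref{app:error}, tests the step against $e_{t+1}$ and applies Cauchy--Schwarz. It needs no convexity of $\tL$.

Put $q=\max\{1-\tau\mu,\frac14\}$. Subtract $\tilde\epsilon$ from both sides of the lemma and iterate. Since
$\sum_{s=1}^tq^{t-s}/W_s\le q^t\sum_{s\ge1}(2/\pi)^s\le2q^t$, we obtain
\begin{equation}\label{eq:error}
\|v_t-\us\|_{H^1}\le\tilde\epsilon+q^t\big(\|v_0-\us\|_{H^1}+2\tau\|f\|_\cB\big).
\end{equation}

\subsection{Bounding the Barron Norm}\label{sec:norm}

The operator $G$ gains two derivatives. One pays for the divergence in $D\tE$, and the other for the weight in the Barron norm. The bandwidth therefore does not enter the next estimate, which is proved in Appendix~\ref{app:norm}.

\begin{lemma}[Barron norm after one step]\label{lem:norm}
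Let $b_t=\max\{1,\|v_t\|_\cB\}$ and $K=1+\tau(d+1)B+\frac\tau6\|f\|_\cB$. Then $b_{t+1}\le Kb_t^p$.
\end{lemma}

By induction,
\begin{equation}\label{eq:norm}
\|v_t\|_\cB\le K^{1+p+\dots+p^{t-1}}\max\big\{1,\|v_0\|_\cB^{p^t}\big\}.
\end{equation}

\subsection{Choosing the Step Size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau=6\eta\lambda/\Lambda\le1/\Lambda$. Start from $v_0=u_0$ if $u_0\in\cS$, and from $v_0=0$ otherwise. Set $u_T=v_T$. As $\tau\le6\eta$,
\[
K\le\big(1+6\eta(d+1)B\big)\big(1+\eta\|f\|_\cB\big).
\]
Since $6(d+1)\le2\pi kW_0(2\pi kd+1)$, the bound \eqref{eq:norm} implies \eqref{eq:mainnorm}.

Next, $C_p<\frac13$ gives $(1+C_p)^3(1-2C_p)\ge1+C_p-6C_p^2>1-C_p>\frac23$. Therefore
\[
\tau\mu=\tfrac32(1+C_p)^3(1-2C_p)\,\rho>\rho .
\]
Also $\rho\le4\eta\lambda\le\frac23$, so $q<1-\rho$. As $\epsilon\to0$, the definition of $T$ gives $T\to\infty$ and $(1-\rho)^T=O(\epsilon)$. Thus $q^T=o(\epsilon)$, and \eqref{eq:error} yields $\|u_T-\us\|_{H_0^1}\le\epsilon+\tilde\epsilon$ for small $\epsilon$.

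Finally, both sides of \eqref{eq:mainerr} vanish if $\epsilon_L=0$. Otherwise the left side is constant and the right side tends to infinity with $T$.
\end{proof}

\section{Conclusion and Future Work}

The bound of MLLR follows from one contraction estimate and one multiplier estimate for a single sequence. The exact descent, the decay of the energy, the spectral comparison of preconditioners, the drift analysis and the Barron norm algebra are not needed. The surrogate contributes an error $O(\epsilon_L)$ however many steps are taken.

The remaining restriction lies in the hypothesis. By \eqref{eq:hess} and Part 1 of Assumption~\ref{ass}, the gradient of $\tL$ grows at most linearly, which excludes polynomial surrogates of degree above two. It would be useful to find a growth condition that admits strongly nonlinear surrogates and still gives bounds polynomial in $d$.

\appendix

\section{Proof from Section~\ref{sec:conv}: Error After One Step}\label{app:error}

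\begin{proof}[Proof of Lemma~\ref{lem:error}]
We have $F[v_t]-F[\us]=H\,Je_t$, where the symmetric matrix
\[
H(x)=\int_0^1\nabla^2_{(y,z)}L\big(x,J\us+sJe_t\big)\,ds
\]
obeys the bounds \eqref{eq:hess}. Apply $I-\Delta$ to \eqref{eq:iter}, multiply by $\varphi=e_{t+1}\in H_0^1(\Omega)$, and integrate by parts. Using \eqref{eq:weak}, we get
\begin{equation}\label{eq:identity}
\|\varphi\|_{H^1}^2=\int(I-\tau H)Je_t\cdot J\varphi+\tau\int\big(F[v_t]-\tF[v_t]\big)\cdot J\varphi+\tau\int(f_{W_{t+1}}-f)\varphi .
\end{equation}

Since $\tau\Lambda\le1$, the matrix $I-\tau H$ is positive semidefinite. By \eqref{eq:hess} and \eqref{eq:poincare}, every $v\in H_0^1(\Omega)$ satisfies
\[
0\le\int(I-\tau H)Jv\cdot Jv\le\|v\|_{H^1}^2-\tau\lambda\|\nabla v\|_{L^2}^2\le\big(1-\tau\lambda(1-C_p^2)\big)\|v\|_{H^1}^2 .
\]
Cauchy--Schwarz for this form bounds the first term of \eqref{eq:identity}. For the other two we use Cauchy--Schwarz in $L^2$, together with
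\begin{gather*}
\|F[v_t]-\tF[v_t]\|_{L^2}\le\sqrt2\,\epsilon_L\|v_t\|_{L^2}\le\sqrt2\,\epsilon_LC_p\big(\|e_t\|_{H^1}+\|\us\|_{H_0^1}\big),\\
\|f-f_W\|_{L^2}\le\sum_{\|\omega\|_\infty\ge W}|\hat f(\omega)|\le\|f\|_\cB/W .
\end{gather*}
Dividing by $\|\varphi\|_{H^1}$, which we may assume is nonzero, and using $\epsilon_L<\lambda$ gives
\[
\|e_{t+1}\|_{H^1}\le\big(1-\tau\lambda(1-C_p^2-\sqrt2\,C_p)\big)\|e_t\|_{H^1}+\tau\lambda C_p\,\tilde\epsilon+\tau\|f\|_\cB/W_{t+1}.
\]
As $C_p<\frac13$, we have $\lambda C_p\le\mu\le\lambda(1-C_p^2-\sqrt2\,C_p)$, and the lemma follows.
\end{proof}

\section{Proof from Section~\ref{sec:norm}: Barron Norm After One Step}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $w=G(D\tE(v_t)-f_{W_{t+1}})$ and $\tF[v_t]=(h_0,\dots,h_d)$. For $\omega\ne0$ we have $r:=\|\omega\|_2\ge\frac12$, and so
\[
(2+r)|\hat w(\omega)|\le\frac{2+r}{1+4\pi^2r^2}\Big(2\pi r\sum_{j=0}^d|\hat h_j(\omega)|+|\hat f(\omega)|\Big)\le\sum_{j=0}^d|\hat h_j(\omega)|+\frac{1+r}6|\hat f(\omega)| .
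\]
The last step uses $2+r\le2\pi r$ for the sum, and $1+4\pi^2r^2\ge10$ with $2+r\le\frac53(1+r)$ for $\hat f$. Since $w\in\cS$ vanishes at the origin, $|\hat w(0)|\le\sum_{\omega\ne0}|\hat w(\omega)|$. Hence
\[
\|w\|_\cB\le\sum_{\omega\ne0}(2+\|\omega\|_2)|\hat w(\omega)|\le(d+1)Bb_t^p+\tfrac16\|f\|_\cB .
\]
The lemma follows from $v_{t+1}=v_t-\tau w$ and $1\le b_t\le b_t^p$.
\end{proof}

\section{Proofs for Remark 1: The Printed Hypotheses}\label{app:printed}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}. We write $s_n=\sin(2\pi nx_1)\prod_{j\ge2}\sin(2\pi x_j)$. Constants here may depend on $d$.

\subsection{The Growth Condition}

The first condition of MLLR is Part 1 of Assumption~\ref{ass} for all $g\in H_0^1(\Omega)$. It gives $\tF[0]=F[0]$ and, with \eqref{eq:hess} and \eqref{eq:poincare},
\begin{equation}\label{eq:coercive}
\int\big(\tF[g]-\tF[0]\big)\cdot Jg\ \ge\ \lambda\|\nabla g\|_{L^2}^2-\sqrt2\,\epsilon_L\|g\|_{L^2}\|g\|_{H^1}\ \ge\ \mu\|g\|_{H^1}^2 .
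\end{equation}

\begin{lemma}\label{lem:printed}
Under this condition, there are no $B,p\ge0$ such that $\max_j\|h_j\|_\cB\le B\|g\|_\cB^p$ for all $g\in H_0^1(\Omega)$. In particular, Theorem 4 of MLLR holds vacuously as printed.
\end{lemma}

\begin{proof}
The functions $g_n=s_n/n$ have bounded Barron norms and tend to $0$ uniformly. The Barron norm controls a function and its first derivatives in the supremum norm. So the proposed bound would make $D\tE(g_n)-D\tE(0)$ uniformly bounded. The left side of \eqref{eq:coercive} equals $\int(D\tE(g_n)-D\tE(0))g_n$, and would tend to $0$. But the right side is at least $4\pi^22^{-d}\mu$.
\end{proof}

Inequality \eqref{eq:coercive} also shows that $\int\tF[\theta s_1]\cdot Js_1$ grows at least linearly as $\theta\to\infty$. If Part 2 of Assumption~\ref{ass} holds for the multiples of $s_1$, this forces $p\ge1$. It also forces $k\ge1$. Otherwise the components of $\tF[\theta s_1]$ would lie in $\Gamma_1$, and the integral would vanish in either convention.

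\subsection{The Boundary Condition}

In this example and the next, $L=\tL=\frac\lambda2\|z\|_2^2$, $\Lambda=\lambda$, $u_0=0$ and $W_0=1$. Parts 1 and 2 of Assumption~\ref{ass} hold with $\epsilon_L=0$, $p=k=1$ and $B=2\pi\lambda$. Moreover $R>0$ and $\rho=\lambda(1+C_p)^{-10}$. The definition of $T$ gives $\epsilon=O((1-\rho)^T)$, so the conclusion of Theorem~\ref{thm:main} would supply
\begin{equation}\label{eq:would}
u_T\in\Gamma_{(2\pi)^T}\quad\text{with}\quad\|u_T-\us\|_{H_0^1}=O\big((1-\rho)^T\big).
\end{equation}

Use the periodic convention, with $f=1$, $\lambda=\frac23$ and $d\ge2$. Then $6\eta\lambda\le1$. Define
\[
U(x_1)=\int_{[0,1]^{d-1}}\us(x)\prod_{j\ge2}\sin(\pi x_j)\,dx_2\cdots dx_d .
\]
By \eqref{eq:weak}, $-U''+\kappa^2U$ is a positive constant, where $\kappa=\pi\sqrt{d-1}$, and $U(0)=U(1)=0$. So $U'$ is a nonzero multiple of $\sinh(\kappa(x_1-\frac12))$. Its $n$th Fourier coefficient has modulus at least $c/|n|$ for $n\ne0$. The same averaging sends a $1$-periodic $g\in\Gamma_W$ to a trigonometric polynomial of degree below $W$. Parseval's identity therefore gives $\|g-\us\|_{H_0^1}\ge c'W^{-1/2}$.

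As $d\to\infty$ we have $1-\rho\to\frac13<(2\pi)^{-1/2}$. Thus \eqref{eq:would} fails for every large fixed $d$, and Part 3 cannot be dropped.

\subsection{The Normalization}

Take $\lambda=1\le1/C_p$ and $f=\sum_{n\ge1}n^{-3}s_n\in\Gamma$. All of Assumption~\ref{ass} holds in either convention, with $\cS=\operatorname{span}\{\phi_n\}$ or its $1$-periodic part. The solution is
\[
\us=\sum_{n\ge1}\frac{s_n}{4\pi^2n^3(n^2+d-1)} .
\]
In either convention, $s_{\lceil W\rceil}$ is orthogonal to $\Gamma_W$ in $L^2(\Omega)$. So every $g\in\Gamma_W\cap H_0^1(\Omega)$ has $\|g-\us\|_{H_0^1}\ge cW^{-5}$. Here $1-\rho\to0$ as $d\to\infty$, and \eqref{eq:would} again fails for every large fixed $d$.

Lastly, subtracting a large constant from $L$ makes $R$ negative. If $\epsilon_L>0$, the right side of \eqref{eq:mainerr} then tends to $-\infty$, so the additive constant must be normalized as well.

\end{document}
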